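# A Short Convergence Proof for Modified Schatten-p Singular Value Thresholding With Fixed Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang et al. introduced the iterative singular value thresholding algorithm (ISVTA) and an accelerated version (AISVTA) for modified Schatten-p norm minimization. Their main theorem asserts that, under the Kurdyka-Łojasiewicz (KŁ) property, the iterates form a Cauchy sequence with a stationary limit. For fixed parameters and their step size condition, this paper gives one short proof that both sequences have finite length. It assumes neither boundedness nor the KŁ property and uses no subdifferential calculus. Its only outside tools are Mirsky's inequality and the classical Łojasiewicz inequality for analytic functions. The limit is stationary for the smoothed Schatten-p objective, except possibly when AISVTA rejects every trial point from some iteration on. A restart removes this exception. Three examples show that these qualifications are needed: the objective named by Zhang et al. can increase and need not be stationary at the limit, AISVTA can stall, and their adaptive parameter rule can cycle.**

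***Index Terms*— Low-rank matrix recovery, modified Schatten-p norm, singular value thresholding, Łojasiewicz inequality, Nesterov's acceleration.**

## I. Introduction

This paper concerns two algorithms of Zhang et al. [1] for the low-rank recovery model

$$\min_X\Big\{\mathcal H_\lambda(X)=\frac12\|\mathcal A(X)-b\|^2+\lambda\sum_{i=1}^r\frac{\sigma_i(X)}{(\sigma_i(X)+\epsilon_i)^{1-p}}\Big\},\tag{1}$$

where $\mathcal A$ is linear and $\sigma_1(X)\ge\dots\ge\sigma_r(X)$ are the singular values of $X$. ISVTA repeats a weighted singular value thresholding (WSVT) step. AISVTA adds Nesterov's extrapolation and a test that accepts or rejects each trial point. The guarantees announced in [1] are that the objective decreases, that cluster points are stationary and, as the main result, that the whole sequence converges.

The closest earlier analyses concern iteratively reweighted nuclear norm methods. Lu et al. [2] proved descent and stationarity of cluster points. Sun, Jiang and Cheng [3] proved convergence of the whole sequence under the KŁ property. Wang, Wang and Yang [4] treated extrapolation and adaptive smoothing. These works allow more general losses than (1). The simplest route to whole-sequence convergence known to us is the scheme of [5], [6], which has two costs here:

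- It needs nonsmooth machinery. One must bound a limiting subgradient of a singular value function, as [4] does through the Lewis–Sendov formula [7]. One must then assume or verify a nonsmooth KŁ inequality [8].
- It needs the decrease of the objective to control a subgradient, whereas a rejected step of AISVTA gives no decrease. The nonconvex methods in [9], [10] avoid this by adding a second proximal step or changing the acceptance rule.

TABLE I compares that route with the present one.

**TABLE I. Ingredients of the Two Proofs**

| Task | Standard route | This paper |
|---|---|---|
| First-order estimate | Subdifferential of singular value functions | Ordinary gradient in the factors |
| Geometry | Nonsmooth KŁ inequality | Classical Łojasiewicz inequality |
| Stationarity | Closedness of the subdifferential | Continuity of the surrogate |
| Rejected steps | Change the algorithm | Select one index in each run of rejections |

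The contributions are as follows:

- For fixed parameters satisfying (2) below, we prove that ISVTA and AISVTA generate sequences of finite length from every starting point. This covers every real $p\in(0,1)$, unequal $\epsilon_i$ and every choice of singular vectors.
- We prove descent for the smoothed objective $F$ in (4). The limit is stationary for $F$ for ISVTA, for AISVTA with infinitely many accepted steps, and for AISVTA with restart.
- We show that the announced guarantees are false if read literally. One cannot replace $F$ by $\mathcal H_\lambda$, drop the proviso for AISVTA, or allow the adaptive rule [1, (17)] for $\lambda$.

The formal statements of Theorems 1 and 2 of [1] are in a supplement that we could not consult. We therefore take the claims as its main text announces them. No result of [1] is used in our proofs.

Several ideas are borrowed. The link between reweighting and $F$ is standard [2]–[4]. The factorized function (10) is the bilinear parameterization of Valtonen Örnhag, Olsson and Heyden [11], with an index-dependent penalty as in [12]. Łojasiewicz-type inequalities for factorized objectives appear in [13], [14]. In the present paper the factors occur only in the proof. The dyadic summation is a discrete form of Zelenyak's lemma (see [15]), and restarting is a familiar device [16].

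Section II gives two estimates for a single WSVT step, and Section III recalls the algorithms. Section IV proves convergence, Section V gives the counterexamples, and Section VI concludes.

## II. Problem Formulation

### A. The Objective and Its Surrogate

Matrices lie in $\mathbb R^{d_1\times d_2}$, $r=\min(d_1,d_2)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The parameters are fixed and satisfy the conditions of [1]:

$$\lambda>0,\quad 0<p<1,\quad \epsilon_1\ge\dots\ge\epsilon_r>0,\quad 0<\mu<1/\|\mathcal A\|_2^2.\tag{2}$$

The letter $C$ denotes positive constants that may change from line to line but never depend on an iteration index. We use two classical facts.

*Mirsky's inequality* [17]: For all matrices $X,Y$, we have $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|^2$.

*Łojasiewicz's inequality* [18]: If $\Phi:\mathbb R^d\to\mathbb R$ is real analytic and $\xi_0\in\mathbb R^d$, then there are $C>0$ and $\theta\in[\frac12,1)$ such that $|\Phi(\xi)-\Phi(\xi_0)|^\theta\le C\|\nabla\Phi(\xi)\|$ for all $\xi$ near $\xi_0$.

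Put

$$\begin{aligned}f(X)&=\tfrac12\|\mathcal A(X)-b\|^2,&\mathcal B(X)&=X-\mu\nabla f(X),\\ g_i(s)&=(s+\epsilon_i)^p/p,& w_i(X)&=g_i'(\sigma_i(X))=(\sigma_i(X)+\epsilon_i)^{p-1}.\end{aligned}$$

The weights satisfy $w_1(X)\le\dots\le w_r(X)$. Each $g_i''$ is negative and bounded on $[0,\infty)$, so $w_i$ is Lipschitz by Mirsky's inequality. The surrogate of [1] is

$$\mathcal H_{\lambda,\mu}(X,T)=\mu f(X)+\lambda\mu\sum_iw_i(T)\sigma_i(X)-\frac\mu2\|\mathcal A(X-T)\|^2+\frac12\|X-T\|^2.\tag{3}$$

The function that the algorithms decrease is

$$F(X)=f(X)+\lambda\sum_ig_i(\sigma_i(X)).\tag{4}$$

It is continuous and has bounded sublevel sets. To compare (3) with (4), define

$$Q(X,T)=\frac1\mu\mathcal H_{\lambda,\mu}(X,T)+\lambda\sum_i\big[g_i(\sigma_i(T))-w_i(T)\sigma_i(T)\big].$$

This function is continuous, and $Q(\cdot,T)$ orders matrices exactly as $\mathcal H_{\lambda,\mu}(\cdot,T)$ does.

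### B. Descent of One Thresholding Step

We write $Z\in\mathcal G(T)$ if, for some singular value decomposition $\mathcal B(T)=\sum_i\beta_iu_iv_i^\top$ with $\beta_1\ge\dots\ge\beta_r$,

$$Z=\sum_is_iu_iv_i^\top,\qquad s_i=(\beta_i-\lambda\mu w_i(T))_+.\tag{5}$$

The $s_i$ are nonincreasing, so $s_i=\sigma_i(Z)$.

*Proposition 1:* Let $c=\frac12(1/\mu-\|\mathcal A\|_2^2)>0$. There is $C$ such that, for all $X,T$,

$$F(X)+c\|X-T\|^2\le Q(X,T)\le F(X)+C\|X-T\|^2.\tag{6}$$

Every $Z\in\mathcal G(T)$ minimizes $Q(\cdot,T)$. Hence, for every $Y$,

$$F(Z)+c\|Z-T\|^2\le F(Y)+C\|Y-T\|^2.\tag{7}$$

*Proof:* The difference $Q(X,T)-F(X)$ equals

$$\frac{\|X-T\|^2}{2\mu}-\frac{\|\mathcal A(X-T)\|^2}{2}+\lambda\sum_i\Big[g_i(\sigma_i(T))+w_i(T)\big(\sigma_i(X)-\sigma_i(T)\big)-g_i(\sigma_i(X))\Big].$$

By Taylor's formula, each bracket lies between $0$ and $C(\sigma_i(X)-\sigma_i(T))^2$. Mirsky's inequality now gives (6).

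Up to a term independent of $X$, $\mu Q(X,T)$ equals

$$\frac12\|X-\mathcal B(T)\|^2+\lambda\mu\sum_iw_i(T)\sigma_i(X).\tag{8}$$

By Mirsky's inequality, this is at least $\sum_i\min_{s\ge0}\big[\frac12(s-\beta_i)^2+\lambda\mu w_i(T)s\big]$, and (5) attains that value. Finally, (7) follows from $Q(Z,T)\le Q(Y,T)$ and (6). ■

We call $X^*$ *stationary* if it minimizes $\mathcal H_{\lambda,\mu}(\cdot,X^*)$. This is the fixed-point condition of [1, Sec. II-C]. By (6), it implies

$$F(Y)\ge F(X^*)-C\|Y-X^*\|^2\quad\text{for all }Y.\tag{9}$$

Thus $0$ is a Fréchet subgradient of $F$ at $X^*$ by definition, and $X^*$ is a critical point of $F$ in the usual sense.

### C. A Łojasiewicz Estimate for One Thresholding Step

*Proposition 2:* For each $F^*\in\mathbb R$ there are $\eta,C>0$ and $\theta\in[\frac12,1)$ such that

$$|F(Z)-F^*|^\theta\le C\|Z-T\|$$

whenever $Z\in\mathcal G(T)$ and $|F(Z)-F^*|\le\eta$.

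*Proof:* For vectors $x_i\in\mathbb R^{d_1}$ and $y_i\in\mathbb R^{d_2}$, $1\le i\le r$, let

$$\Phi(x,y)=f\Big(\sum_ix_iy_i^\top\Big)+\lambda\sum_ig_i\Big(\frac{\|x_i\|^2+\|y_i\|^2}{2}\Big).\tag{10}$$

This function is real analytic because $\epsilon_i>0$, and its sublevel sets are compact. Cover $\{\Phi=F^*\}$ by finitely many open neighborhoods given by Łojasiewicz's inequality. By compactness, their union contains $K=\{|\Phi-F^*|\le\eta\}$ for some $\eta\in(0,1)$. With the largest of their constants and exponents,

$$|\Phi-F^*|^\theta\le C\|\nabla\Phi\|\quad\text{on }K.\tag{11}$$

Given $Z$ as in (5), take $x_i=\sqrt{s_i}\,u_i$ and $y_i=\sqrt{s_i}\,v_i$. Then $\Phi(x,y)=F(Z)$, so $(x,y)\in K$ and $s_i\le C$. At this point,

$$\begin{aligned}\mu\nabla_{x_i}\Phi&=\sqrt{s_i}\,\big[(Z-\mathcal B(Z))v_i+\lambda\mu w_i(Z)u_i\big]\\&=\sqrt{s_i}\,\big[(\mathcal B(T)-\mathcal B(Z))v_i+\lambda\mu(w_i(Z)-w_i(T))u_i\big].\end{aligned}$$

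The second equality is trivial if $s_i=0$. If $s_i>0$, it follows from $Zv_i=\mathcal B(T)v_i-\lambda\mu w_i(T)u_i$. Since $\mathcal B$ and $w_i$ are Lipschitz, $\|\nabla_{x_i}\Phi\|\le C\|Z-T\|$. Transposing gives the same bound for $\nabla_{y_i}\Phi$, and (11) completes the proof. ■

## III. The Optimization Algorithms

**Algorithm 1** (from [1]). For $k=0,1,\dots$, compute $Z^{k+1}\in\mathcal G(T^k)$ and update as follows.

- **ISVTA** (with $T^0=X^0$): set $T^{k+1}=X^{k+1}=Z^{k+1}$.
- **AISVTA**: set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and

$$X^{k+1}\in\operatorname*{argmin}_{X\in\{Z^{k+1},\,X^k\}}\mathcal H_{\lambda,\mu}(X,X^k),\tag{12}$$

$$T^{k+1}=X^{k+1}+\frac{t_k}{t_{k+1}}(Z^{k+1}-X^{k+1})+\frac{t_k-1}{t_{k+1}}(X^{k+1}-X^k).\tag{13}$$

We read the trial step [1, (18)] as the ISVTA step applied to $T^k$, so its weights are evaluated at $T^k$. In [1], AISVTA starts from $T^0=X^0$ and $t_0=1$. We allow any $T^0$ and any $t_0\ge1$. Our results therefore also cover the continuation rule [1, (12)], from the iteration at which $\lambda$ reaches its positive target value.

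Call an index $k\ge1$ *accepted* if $X^k=Z^k$, and *rejected* otherwise. A rejected index has $X^k=X^{k-1}$. In ISVTA every index is accepted.

The analysis needs only two further properties of the updates. First,

$$Q(X^{k+1},X^k)\le\min\{Q(Z^{k+1},X^k),\,F(X^k)\}.\tag{14}$$

Since $Q(X^k,X^k)=F(X^k)$, this follows from Proposition 1 for ISVTA and from (12) for AISVTA. Second,

$$\|T^k-Z^k\|\le\begin{cases}\|X^k-X^{k-1}\|,&k\text{ accepted},\\[2pt] \frac2k\|X^k-Z^k\|,&k\text{ rejected}.\end{cases}\tag{15}$$

For ISVTA the left side is zero. For AISVTA, $T^k-Z^k$ equals $\frac{t_{k-1}-1}{t_k}(X^k-X^{k-1})$ in the first case and $\frac{t_k-t_{k-1}}{t_k}(X^k-Z^k)$ in the second. Thus (15) follows from $t_0\ge1$ and $\frac12\le t_k-t_{k-1}\le1$.

## IV. Convergence Analysis

*Theorem 1:* Let $\{X^k\}$ be generated by ISVTA or AISVTA with fixed parameters satisfying (2).

1. For every $k$,
$$c\|X^{k+1}-X^k\|^2\le F(X^k)-F(X^{k+1}).\tag{16}$$
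Hence $F(X^k)$ decreases to a limit $F^*$, the sequence $\{X^k\}$ is bounded, and $X^{k+1}-X^k\to0$.
2. If infinitely many indices are accepted, as always holds for ISVTA, then every cluster point is stationary.

*Proof:* Inequality (16) follows from (6) and (14). The rest of part 1 holds because $F$ is nonnegative and has bounded sublevel sets.

For part 2, let $X^*$ be a cluster point. The sequence changes only at accepted indices, so $X^k\to X^*$ along a subsequence of such indices. Along it, $T^k\to X^*$ by (15). Taking $Y=T^k$ in (7) gives $F(Z^{k+1})\le F(T^k)$, so we may also assume that $Z^{k+1}\to Z^*$. For every $Y$, (14) and Proposition 1 give

$$F(X^{k+1})\le Q(Z^{k+1},X^k),\qquad Q(Z^{k+1},T^k)\le Q(Y,T^k).$$

In the limit, $Q(X^*,X^*)=F(X^*)\le Q(Z^*,X^*)\le Q(Y,X^*)$. ■

*Theorem 2:* Let $\{X^k\}$ be generated by ISVTA or AISVTA with fixed parameters satisfying (2). Then

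$$\sum_{k=0}^\infty\|X^{k+1}-X^k\|<\infty,$$

so $\{X^k\}$ is a Cauchy sequence. If infinitely many indices are accepted, as always holds for ISVTA, then its limit is stationary and hence a critical point of $F$.

*Proof:* The last assertion follows from Theorem 1 and (9). If only finitely many indices are accepted, the sequence is eventually constant. Otherwise, list them as $k_1<k_2<\cdots$, and put $Y^n=X^{k_n}=Z^{k_n}$ and $a_n=F(Y^n)-F^*$. By Theorem 1, $a_n\downarrow0$ and

$$c\|Y^n-Y^{n-1}\|^2\le a_{n-1}-a_n.\tag{17}$$

It suffices to show that $\sum_n\|Y^n-Y^{n-1}\|<\infty$.

*Step 1: A recursion for $a_n$.* Fix $n\ge3$. Let $j$ be the last index in $[k_{n-1},k_n)$ with $F(Z^j)\le F(Y^{n-1})$. It exists because $k_{n-1}$ qualifies. (For ISVTA, $j=n-1$.) Either $j+1=k_n$ or $F(Z^{j+1})>F(Y^{n-1})$, so in both cases

$$F(Z^{j+1})-F^*\ge a_n.\tag{18}$$

If $j=k_{n-1}$, then $\|T^j-Z^j\|^2\le(a_{n-2}-a_{n-1})/c$ by (15) and (17). Otherwise $j$ is rejected and $j\ge n$. Both $X^j$ and $Z^j$ lie in the bounded set $\{F\le F(X^0)\}$, so (15) gives $\|T^j-Z^j\|\le C/n$. In either case, (7) with $T=T^j$ and $Y=Z^j$ yields

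$$F(Z^{j+1})-F^*+c\|Z^{j+1}-T^j\|^2\le a_{n-1}+C(a_{n-2}-a_{n-1}+n^{-2}).\tag{19}$$

By (18) and (19), $F(Z^{j+1})\to F^*$ as $n\to\infty$. So Proposition 2 applies to $Z^{j+1}$ for all large $n$. Combining it with (18) and (19), we obtain

$$a_n^{2\theta}\le C\|Z^{j+1}-T^j\|^2\le C(a_{n-2}-a_n+n^{-2}).\tag{20}$$

*Step 2: Summation.* For large $N$, sum (20) over $N+2\le n\le2N$. Since $a_n$ is nonincreasing,

$$(N-1)\,a_{2N}^{2\theta}\le C(2a_N+1/N).$$

Put $h_N=Na_N$ and $\delta=1/\theta-1>0$. As $2\theta\ge1$, the last inequality gives

$$h_{2N}\le CN^{-\delta}(1+h_N)^{1/(2\theta)}\le CN^{-\delta}(1+h_N).\tag{21}$$

Let $N$ run through the powers of two. Eventually $CN^{-\delta}\le\frac12$, and then $h_{2N}\le\max(1,h_N)$. So $h_N$ is bounded along these $N$, and (21) improves this to $h_N\le CN^{-\delta}$. By the Cauchy–Schwarz inequality and (17),

$$\sum_{n=N+1}^{2N}\|Y^n-Y^{n-1}\|\le\sqrt{Na_N/c}\le CN^{-\delta/2}.$$

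The right side is summable over the powers of two. ■

The proviso for AISVTA can be removed with no extra decomposition per iteration.

*Corollary 1:* Under the same parameter assumptions, modify AISVTA by breaking ties in (12) in favor of $Z^{k+1}$ and setting $T^k=X^k$ whenever $k$ is rejected. Then $\{X^k\}$ satisfies (16), has finite length, and converges to a stationary point.

*Proof:* If $k$ is rejected, then $Z^{k+1}$ minimizes $Q(\cdot,X^k)$, so $k+1$ is accepted. Hence infinitely many indices are accepted. The proof of Theorem 1 uses (15) only at accepted indices and is unchanged.

In Step 1 above, take $j=k_n-1$ instead. Then $Z^{j+1}=Y^n$, which gives (18). Either $j=k_{n-1}$ or $T^j=Y^{n-1}$, so $\|T^j-Y^{n-1}\|\le\|Y^{n-1}-Y^{n-2}\|$. Now (7) with $Y=Y^{n-1}$ and (17) give (19), and the rest of the proof is unchanged. ■

## V. Numerical Counterexamples

The examples below are not needed for the proofs. They explain why our statements differ from those announced in [1]. Each has $p=\frac12$, bounded iterates and semialgebraic objectives, so assuming boundedness or the KŁ property would not exclude them. In the first two, the matrices are $1\times1$, $\mathcal A$ is the identity and $\epsilon_1=1$.

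### A. The Objective Cannot Be $\mathcal H_\lambda$

Take $b=4$, $\lambda=2$ and $\mu=\frac12$. For $x\ge3$,

$$\mathcal G(x)=\frac x2+2-\frac1{\sqrt{x+1}},\qquad\mathcal G(3)=3,\qquad0<\mathcal G'(x)\le\frac9{16}.$$

From any $X^0>3$, the ISVTA iterates therefore decrease strictly to $3$. However,

$$\mathcal H_\lambda(x)=\frac12(x-4)^2+\frac{2x}{\sqrt{x+1}}\quad(x\ge0),\qquad\mathcal H_\lambda'(3)=-\frac38.$$

So the limit is not a critical point of $\mathcal H_\lambda$, and $\mathcal H_\lambda(X^k)$ is eventually strictly increasing.

### B. AISVTA Can Stall at a Noncritical Point

Take $\mu=\frac{69}{70}$, $b=11/\mu$ and $\lambda=21/\mu$. For $x\ge0$,

$$\mathcal G(x)=\Big(\frac x{70}+11-\frac{21}{\sqrt{x+1}}\Big)_+.$$

This function is continuous and unbounded, and it vanishes on $[0,2]$. Choose $X^0=T^0>0$ with $\mathcal G(X^0)=35$, and let $t_0=1$. The first two steps coincide with those of ISVTA and give $X^1=35$ and $X^2=8$. Then

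$$T^2=8-27(t_1-1)/t_2=0.39\ldots\in[0,2].$$

Suppose that $k\ge2$, $X^k=8$ and $T^k\in[0,2]$. Then $Z^{k+1}=0$. This trial point is rejected, because (8) gives

$$\mathcal H_{\lambda,\mu}(0,8)-\mathcal H_{\lambda,\mu}(8,8)=8\,\mathcal B(8)-88=\frac{32}{35}>0.$$

Moreover, $(t_k/t_{k+1})^2=1-1/t_{k+1}\ge\frac35>\frac9{16}$, so $T^{k+1}=8(1-t_k/t_{k+1})\in[0,2]$. By induction, $X^k=8$ for all $k\ge2$. This point is critical for neither objective, since $\mu F'(8)=\frac{136}{35}$ and $\mu\mathcal H_\lambda'(8)=\frac{244}{315}$.

### C. The Adaptive Parameter Rule Can Cycle

For a target rank $r_0$, the rule [1, (17)] sets

$$\lambda_k=\frac{\sigma_{r_0+1}(\mathcal B(X^k))}{\mu\,w_{r_0+1}(X^k)}.$$

Take $50\times50$ matrices, $r_0=49$, $\mu=1$ and all $\epsilon_i=16$. The matrices $D(x,y)=\operatorname{Diag}(x,\dots,x,y)$ form a plane with orthonormal basis $D(\frac17,0)$, $D(0,1)$. In this basis, let

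$$P=\frac1{11}\begin{pmatrix}1&19/7\\19/7&10\end{pmatrix}.$$

Its trace is $1$ and its determinant is positive, so its eigenvalues lie in $(0,1)$. Let $\mathcal A$ equal $(I-P)^{1/2}$ on the plane and zero on its orthogonal complement. Then $\|\mathcal A\|_2<1$, and we can choose $b$ in the plane so that $\mathcal B(D(9,0))=D(24,5)$. Since $P$ maps $D(11,0)$ to $D(1,19)$, we also have $\mathcal B(D(20,0))=D(25,24)$.

At $X^k=D(9,0)$, the rule gives $\lambda_k=20$ and thresholds $4$ and $5$, so $X^{k+1}=D(20,0)$. There it gives $\lambda_{k+1}=96$ and thresholds $16$ and $24$, so $X^{k+2}=D(9,0)$. Thus ISVTA with this rule has an orbit of period two.

## VI. Conclusion

For fixed parameters satisfying (2), the convergence of ISVTA and AISVTA follows from two estimates for a single thresholding step and one summation. Factorizing the iterate reduces the nonsmooth part of the analysis to an ordinary gradient computation. Choosing the last trial point at or below the current objective value handles any number of consecutive rejections. The limit is stationary for the smoothed objective unless AISVTA stalls, and a restart prevents stalling. We have not compared the exponent of $\Phi$ with the KŁ exponent of $F$, so no claim is made about sharp rates.
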